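# Contact Bounds for Compressed Numerical Ranges and the 3-Vector Method for the Crawford Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods for the Crawford number replace a matrix by a compression whose numerical range touches the boundary of the original one. We ask how much contact a $k$-dimensional compression can have. Counted with multiplicity, there are at most $k(k+1)/2$ isolated contacts at which the underlying smallest eigenvalue is simple, whatever the size of the matrix. This bound is attained for every $k$, with directions and multiplicities prescribed arbitrarily within any angle smaller than $\pi$. We apply these results to the 3-vector method of Kressner, Lu, and Vandereycken, assuming a positive Crawford number and a simple optimal eigenvalue. Unless they reach the solution in finitely many steps, the iterates eventually either alternate around it, with one of exactly six convergence orders, or approach it from one side, with order at least $2+\sqrt6$. Both cases occur. In particular, the known order $\sigma\approx2.26953$ is guaranteed without the alternation hypothesis under which it was derived.

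**Key words.** numerical range, compression, Crawford number, subspace acceleration, order of contact, convergence analysis

**AMS subject classifications.** 15A60, 65F15, 14H50

## 1. Introduction

Subspace methods for eigenvalue optimization [6, 7, 9] rest on an interpolation property: projecting onto an eigenvector preserves the corresponding eigenvalue. For the Crawford number, this property has a geometric meaning. Write $A=S+\imath K\in\mathbb C^{n\times n}$ with $S,K$ Hermitian, and set

$$
H(\theta)=S\cos\theta+K\sin\theta,\qquad \varphi(\theta)=\lambda_{\min}(H(\theta)).
$$

The function $\varphi$ describes the supporting lines of the numerical range $\mathcal F(A)$. The Crawford number, the distance from zero to $\mathcal F(A)$, equals $\gamma(A)=\max\{0,\max_\theta\varphi(\theta)\}$. An orthonormal basis $V\in\mathbb C^{n\times k}$ of a subspace $\mathcal V$ gives the reduced function

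$$
\varphi(\theta;V)=\lambda_{\min}(V^HH(\theta)V)\ge\varphi(\theta).
$$

Equality holds precisely when $\mathcal F(V^HAV)$ reaches the supporting line of $\mathcal F(A)$ in the direction $\theta$.

Sampling $k$ eigenvectors produces $k$ such contacts, as pictured in [9, Fig. 2]. We ask the converse question: *how many contacts can $k$ vectors produce, and of what orders?* The answer determines how long the derivatives of an eigenvector can stay in a small subspace, which in turn governs the speed of the 3-vector method from [9].

Interpolation results for subspace projection [6, 13, 14, 15] bound the contact from below. The closest upper bound is Anderson's theorem (see [11]): if the numerical range of a $k\times k$ matrix lies in a closed disc and meets its boundary in more than $k$ points, it is the whole disc. The Poncelet property [4] provides $k$-dimensional compressions of unitary matrices with $k+1$ contacts.

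For $n=k+1$, the number $k(k+1)/2$ is classical as a count of *complex* points. It counts the tangencies between the determinantal curves of a symmetric pencil and a principal subpencil [12], and the eigenvalues of a rectangular two-parameter pencil [1]. These counts do not say how many points can be real and belong to the smallest eigenvalue. Real contacts are studied by Kummer, Naldi, and Plaumann [10]. For a given smooth hyperbolic curve of degree $k+1$, they obtain interlacing curves with about $k^2/4$ real contacts or more, and they can prescribe $k$ contacts. We are free to choose the curve, but require all contacts to lie on its innermost oval, in prescribed directions.

**Contributions.** In section 2 we show that isolated contacts at simple eigenvalues have total order at most $k(k+1)/2$, independently of $n$. Like Anderson's theorem, this follows from Bézout's theorem. Our main result is the converse: every distribution of this total over an interval of length less than $\pi$ is realized by a matrix of order $k+1$.

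In section 3 we determine the local behavior of the 3-vector method for $\gamma(A)>0$ and a simple optimal eigenvalue. Theorem 3.5 of [9] gives order at least $2$, and at least $\sigma\approx2.26953$ if the iterates alternate. Alternation was observed there numerically and examined theoretically for the first step only. We remove this hypothesis and find all exact orders of alternating runs. Section 4 shows that each of these orders occurs and that alternation can fail.

## 2. Contact of a compression with the numerical range

Let $1\le k<n$ and $N_k=k(k+1)/2$. We write $f\asymp g$ if $cg\le f\le Cg$ with constants $c,C>0$.

An angle $\theta_0$ is *regular* if $\lambda_{\min}(H(\theta_0))$ is simple. Near such an angle there is a real analytic eigenvector $v(\theta)$ belonging to $\varphi(\theta)$; see [8]. We define the *order of contact*

$$
m(\theta_0;V)=\text{order of vanishing of }(I-VV^H)v(\theta)\text{ at }\theta_0 .
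$$

Thus $m(\theta_0;V)\ge1$ if and only if $\varphi(\theta_0;V)=\varphi(\theta_0)$, and such a contact is isolated if and only if its order is finite. The following lemma collects standard Rayleigh–Ritz estimates.

**Lemma 2.1.** *Let $\theta_0$ be regular and $m(\theta_0;V)\ge1$. Near $\theta_0$, the Ritz value $\varphi(\theta;V)$ is simple, and its analytic unit Ritz vector $w(\theta)\in\mathcal V$ satisfies*

$$
\sin\angle(v,\mathcal V)\asymp\sin\angle(v,w)\asymp\|(I-VV^H)Hw\|_2\asymp\big(\varphi(\theta;V)-\varphi(\theta)\big)^{1/2}.
$$

*Proof.* Simplicity follows from interlacing. Locally, the nonzero eigenvalues of $H-\varphi I$ lie in an interval $[g,L]$ with $g>0$. Put $E=\varphi(\theta;V)-\varphi(\theta)$. Evaluating the Rayleigh quotient at $w$ and at the projection of $v$ onto $\mathcal V$ gives

$$
g\sin^2\angle(v,w)\le E\le L\sin^2\angle(v,\mathcal V)\le L\sin^2\angle(v,w).\tag{1}
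$$

Moreover, $\|(I-VV^H)Hw\|_2^2=\|(H-\varphi I)w\|_2^2-E^2$. The first term on the right is comparable to $\sin^2\angle(v,w)$, and the second is of higher order. ∎

### 2.1. The contact bound

For an orthonormal basis $U$, define the homogeneous polynomial

$$
\chi_U(x_0,x_1,z)=\det\big(U^H(x_0S+x_1K)U-zI\big).
$$

**Theorem 2.2** (contact bound). *Let $\theta_1,\dots,\theta_r$ be regular angles, distinct modulo $2\pi$, with $1\le m(\theta_i;V)<\infty$. Then*

$$
\sum_{i=1}^r m(\theta_i;V)\le N_k.\tag{2}
$$

*If $n=k+1$ and equality holds, then the points $P_i=(\cos\theta_i:\sin\theta_i:\varphi(\theta_i))$ are the only common zeros of $\chi_V$ and $\chi_{I_n}$ in the complex projective plane.*

*Proof.* By Lemma 2.1, the vectors $u\in\mathcal V^\perp$ for which $u^HH(\theta)w(\theta)$ vanishes identically near $\theta_i$ form a proper subspace of $\mathcal V^\perp$. Choose a unit vector $u\in\mathcal V^\perp$ outside these $r$ subspaces, and let $U=[V,u]$. Each $\theta_i$ is regular for $U^HAU$, and Lemma 2.1 applied to this matrix yields

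$$
\varphi(\theta;V)-\varphi(\theta;U)\asymp|u^HH(\theta)w(\theta)|^2.
$$

This difference therefore has a zero of finite order at least $2m(\theta_i;V)$.

The points $P_i$ are distinct, since a coincidence would force $\lambda_{\min}(H(\theta_i))=\lambda_{\max}(H(\theta_i))$. Because $\partial_z\chi_V(P_i)\neq0$, the curve $\chi_V=0$ is smooth at $P_i$, with local parametrization $(\cos\theta:\sin\theta:\varphi(\theta;V))$. Along this branch, $\chi_U$ is a nonvanishing multiple of $\varphi(\theta;V)-\varphi(\theta;U)$. Hence the intersection multiplicity at $P_i$ is finite and at least $2m(\theta_i;V)$. In particular, the greatest common divisor of $\chi_V$ and $\chi_U$ does not vanish at $P_i$.

Let $d$ be the degree of this divisor. After removing it, Bézout's theorem [2] gives

$$
2\sum_i m(\theta_i;V)\le(k-d)(k+1-d).
$$

This proves (2). Equality in (2) forces $d=0$ and excludes further intersections. Finally, $\chi_U=\chi_{I_n}$ when $n=k+1$. ∎

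**Corollary 2.3.** *Suppose that all angles are regular. If $\mathcal F(V^HAV)$ contains more than $N_k$ boundary points of $\mathcal F(A)$, then $\mathcal F(V^HAV)=\mathcal F(A)$.*

*Proof.* Each supporting line meets $\mathcal F(A)$ in one point, so there are more than $N_k$ contact angles. By Theorem 2.2, one of them has infinite order. Analytic continuation gives $v(\theta)\in\mathcal V$ for all $\theta$, and the two convex sets have the same supporting lines. ∎

The next theorem shows that the bound cannot be improved by taking the positions or multiplicities of the contacts into account. We prove it in section 2.2.

**Theorem 2.4** (prescribed contact). *Let $k\ge1$, let $\Omega$ be a compact interval of length less than $\pi$, and let $\theta_1,\dots,\theta_r\in\Omega$ be distinct. Let $m_1,\dots,m_r$ be positive integers with sum $N_k$. Then there are real symmetric matrices $S,K$ of order $k+1$ such that all angles in $\Omega$ are regular, $\varphi>0$ on $\Omega$, and the first $k$ columns $V$ of $I_{k+1}$ satisfy*

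$$
m(\theta_i;V)=m_i,\qquad i=1,\dots,r.
$$

In particular, the largest finite order to which $\varphi(\theta;V)-\varphi(\theta)$ can vanish at a regular angle is $k(k+1)$. By comparison, including $v,v',\dots,v^{(k-1)}$ in the subspace guarantees order $2k$.

*Remark 2.5.* Corollary 2.3 is sharp as well. Take all $m_i=1$ in Theorem 2.4. The contacts are simple zeros of the real last component of $v$, so they survive small real symmetric perturbations. A generic such perturbation makes all angles regular, because real symmetric matrices with a multiple eigenvalue have codimension two. The $N_k$ boundary points are distinct, as otherwise $v$ could be chosen constant between two contact angles.

Regularity cannot be omitted. Let $A=B\oplus D$, where $B$ is a $2\times2$ Jordan block and $D$ is diagonal, with $\mathcal F(D)$ a polygon circumscribed about the disc $\mathcal F(B)$. The compression $B$ then touches every edge.

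### 2.2. Proof of Theorem 2.4

We use the variable $t=\tan\theta$, so that $H(\theta)=\cos\theta\,(S+tK)$. A *pair of size $k$* consists of a real symmetric $k\times k$ pencil $B(t)=B_0+tB_1$, with $\lambda_{\min}(B_0)$ simple, and an affine function $a(t)\in\mathbb R^k$. Let $\lambda(t)$ be the smallest eigenvalue of $B(t)$, let $y(t)$ be a real analytic unit eigenvector, and put

$$
s(t)=a(t)^Ty(t).
$$

**Lemma 2.6** (bordering). *Suppose that $\lambda(t)$ is simple on a compact interval $J$, and define*

$$
S+tK=\begin{bmatrix}B(t)&a(t)\\a(t)^T&\omega\end{bmatrix},\qquad V=\begin{bmatrix}I_k\\0\end{bmatrix}.
$$

*For sufficiently large $\omega$, every $\theta\in\arctan J$ is regular, and $m(\theta;V)$ is the order of vanishing of $s$ at $\tan\theta$.*

*Proof.* As $\omega\to\infty$, one eigenvalue tends to infinity and the others converge to those of $B(t)$, uniformly on $J$. For large $\omega$, the smallest eigenvalue is thus the only one not exceeding $\lambda(t)$. It has an eigenvector in $\mathcal V$ exactly when $s(t)=0$. The residual in Lemma 2.1 has norm $|s(t)|\cos\theta$, which gives the order. ∎

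We call a pair *extremal* if

- $s$ has a zero of order exactly $N_k$ at $t=0$, and
- the map from pairs to the Taylor coefficients of $s$ of orders $0,\dots,N_k-1$ has surjective derivative at this pair.

We will construct extremal pairs inductively by adding a line to the curve $\det(B(t)-zI)=0$ and smoothing the union, an idea that goes back to Harnack [5]. Here the line passes through the contact point and carries $k+1$ new zeros, which merge with the $N_k$ old ones. The following lemma supplies the necessary freedom on the line $z=t$.

**Lemma 2.7** (completion). *Let $(B,a)$ be extremal of size $k$, with $\lambda(0)=\lambda'(0)=0$. For each real polynomial $D$ of degree at most $k+1$ with $D(0)=0$, there are affine functions $h(t)\in\mathbb R^k$ and $b(t)\in\mathbb R$ such that*

$$
\det\begin{bmatrix}B(t)-tI&h(t)\\a(t)^T&b(t)\end{bmatrix}=D(t),\qquad y(0)^Th(0)=1.\tag{3}
$$

*They can be chosen to depend affinely on $D$.*

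*Proof.* Let $R(t)=R_0+tR_1$ consist of the first $k$ columns of the matrix in (3). If $x_0R_0+x_1R_1$ has rank less than $k$ for some complex $(x_0:x_1)$, then $(x_0:x_1:x_1)$ is a common zero of $\chi_V$ and $\chi_{I_{k+1}}$ for the matrix of Lemma 2.6. The equality case of Theorem 2.2 implies $x_1=0$. Thus $t=0$ is the only eigenvalue of $R$, finite or infinite. It is simple, because the maximal minor $\det(B(t)-tI)$ has a simple zero there.

The Kronecker canonical form [3, Chap. XII] of $R$ therefore consists of the $1\times1$ block $t$ and one singular block of size $k\times(k-1)$. Its nonzero maximal minors are $\pm t,\dots,\pm t^k$. Strict equivalence preserves the span of the maximal minors. Expanding the determinant in (3) along its last column now shows that the linear map $(h,b)\mapsto D$ is onto the stated space of polynomials.

It remains to normalize $h$. Since $R_0y(0)=0$, we have $R(t)y(0)=tR_1y(0)$. Adding a multiple of $R_1y(0)$ to the last column thus leaves the determinant unchanged. This allows us to adjust $y(0)^Th(0)$ freely, because $y(0)^T(B_1-I)y(0)=-1$. ∎

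**Lemma 2.8** (extremal pairs). *Extremal pairs exist for every $k\ge1$.*

*Proof.* For $k=1$, take $B=0$ and $a(t)=t$. Now let $(B,a)$ be extremal of size $k$, and write $N=N_k$ and $N'=N+k+1=N_{k+1}$.

Choose an analytic family $(B_p,a_p)$, $p\in\mathbb R^N$, equal to $(B,a)$ at $p=0$, such that the first $N$ Taylor coefficients of $s_p$ have invertible derivative with respect to $p$ at zero. Subtracting multiples of the identity from the two coefficients of the pencil does not change $s_p$. We may therefore assume $\lambda_p(t)=O(t^2)$ for all $p$. Let $h,b$ be given by Lemma 2.7 for $p=0$ and a polynomial $D$. For $\varepsilon>0$, consider

$$
\widetilde B(t)=\begin{bmatrix}B_p(t)&\varepsilon h(t)\\\varepsilon h(t)^T&t\end{bmatrix},\qquad
\widetilde a(t)=\begin{bmatrix}a_p(t)\\\varepsilon b(t)\end{bmatrix}.\tag{4}
$$

*Step 1: Local coordinates.* Put $M=B_p(t)-zI$ and

$$
Y=\lambda_p(t)-z,\qquad X=\frac{t-z}{Y\,h^TM^{-1}h},\qquad \Phi=Y\big(b-a_p^TM^{-1}h\big).
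$$

The matrix $YM^{-1}$ extends analytically to a neighborhood of $(t,z,p)=0$ and equals $y_py_p^T$ on $Y=0$. For $p=0$, the normalization in (3) shows that the linear parts of $X$ and $Y$ are $t-z$ and $-z$. Hence $(X,Y)$ are analytic coordinates centered at $(t,z)=(0,0)$, and $\Phi$ is analytic in $(X,Y,p,D)$.

Consider the real arc $XY=\varepsilon^2$, $Y>0$, near the origin. On it, $M$ is positive definite and the Schur complement $t-z-\varepsilon^2h^TM^{-1}h$ vanishes. Thus $z$ is the simple smallest eigenvalue of $\widetilde B(t)$, with eigenvector $[-\varepsilon M^{-1}h;\,1]$. Consequently, the function $\widetilde s$ belonging to (4) is a nonvanishing analytic multiple of $\Phi$. The Schur complement has negative derivative with respect to $z$, so $t$ is a local coordinate on the arc.

*Step 2: Free coefficients.* Expand $\Phi=\sum_{i,j}c_{ij}X^iY^j$. On $XY=\mu$ this becomes

$$
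\Phi=\sum_{i\ge0}\alpha_iX^i+\sum_{j\ge1}\beta_jY^j,\qquad
\alpha_i=\sum_{l\ge0}c_{i+l,l}\,\mu^l,\quad \beta_j=\sum_{l\ge0}c_{l,j+l}\,\mu^l.\tag{5}
$$

By Cauchy's estimates, these coefficients are analytic in $(\mu,p,D)$ and satisfy $|\alpha_i|,|\beta_i|\le C\rho^{-i}$ with locally uniform constants $C,\rho>0$.

For $\mu=0$, the $\alpha_i$ are the Taylor coefficients of

$$
\Phi(X,0)=-s_p(t)\,y_p(t)^Th(t),\qquad t=t(X).
$$

Hence $(\alpha_0,\dots,\alpha_{N-1})$ arises from the first $N$ Taylor coefficients of $s_p$ by an invertible triangular transformation. At $p=0$, this vector vanishes for every $D$ and has invertible derivative with respect to $p$. Also, $\alpha_N$ then equals $\alpha_*:=-s^{(N)}(0)/N!\neq0$ for every $D$.

For $\mu=0$ and $p=0$, equation (3) gives

$$
\Phi(0,Y)=D(t)\,\frac{\lambda(t)-t}{\det(B(t)-tI)},\qquad Y=\lambda(t)-t.
$$

The quotient is analytic and nonzero at $t=0$. It follows that $D\mapsto(\beta_1,\dots,\beta_{k+1})$ is a linear isomorphism. Let $D_*$ be the preimage of $(0,\dots,0,(-1)^{N'}\alpha_*)$.

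The derivative of

$$
(p,D)\mapsto(\alpha_0,\dots,\alpha_{N-1},\beta_1,\dots,\beta_{k+1})
$$

at $(\mu,p,D)=(0,0,D_*)$ is block triangular and invertible. For small $\mu$, we can therefore prescribe these $N'$ coefficients arbitrarily near their values at this point, with $(p,D)$ depending analytically on them and on $\mu$.

*Step 3: Merging the zeros.* Define $\xi^*\in\mathbb R^{N'}$ by

$$
\alpha_*\zeta^N+\sum_{i=-k-1}^{N-1}\xi_i^*\zeta^i=\alpha_*\frac{(\zeta-1)^{N'}}{\zeta^{k+1}}.
$$

For $\xi$ near $\xi^*$ and small $\delta$, set $\mu=\delta^{N'}$ and choose $(p,D)$ such that

$$
\alpha_i=\delta^{(k+1)(N-i)}\xi_i\quad(0\le i<N),\qquad
\beta_j=\delta^{N(k+1-j)}\xi_{-j}\quad(1\le j\le k+1).
$$

Step 2 allows this because $\xi^*_{-k-1}=(-1)^{N'}\alpha_*$. At $\delta=0$, the solution has $p=0$ and hence $\alpha_N=\alpha_*$.

Parametrize $XY=\mu$ by $X=\delta^{k+1}\zeta$ and $Y=\delta^N/\zeta$. By (5), the function $G=\delta^{-N(k+1)}\Phi$ is

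$$
G=\sum_{i=-k-1}^{N-1}\xi_i\zeta^i+\sum_{i\ge N}\alpha_i\delta^{(k+1)(i-N)}\zeta^i+\sum_{j\ge k+2}\beta_j\delta^{N(j-k-1)}\zeta^{-j}.
$$

It is analytic near $(\zeta,\xi,\delta)=(1,\xi^*,0)$ and reduces to $\alpha_*\zeta^N+\sum_i\xi_i\zeta^i$ at $\delta=0$. For $\delta=0$, its first $N'$ Taylor coefficients at $\zeta=1$ form an invertible affine function of $\xi$ that vanishes at $\xi^*$. By the implicit function theorem, for small $\delta>0$ there is $\xi(\delta)$ for which $G$ has a zero of order exactly $N'$ at $\zeta=1$. The derivative of these Taylor coefficients with respect to $\xi$ remains invertible.

Fix such a $\delta$ and put $\varepsilon=\sqrt\mu$. For each $\xi$ near $\xi(\delta)$, translate $t$ in (4) so that $\zeta=1$ corresponds to $t=0$. By Step 1, this gives a family of pairs of size $k+1$. The Taylor coefficients of $\widetilde s$ arise from those of $G$ by an invertible triangular transformation that is analytic in $\xi$. Since the first $N'$ of them vanish at $\xi(\delta)$, their derivative there is invertible. The pair at $\xi(\delta)$ is therefore extremal. ∎

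*Proof of Theorem 2.4.* Multiplying $A$ by a unimodular number shifts the angles and preserves the real symmetry of $S$ and $K$. We may thus assume $\Omega\subset(-\pi/2,\pi/2)$. Put $t_i=\tan\theta_i$.

Take an extremal pair of size $k$ and a family $(B_p,a_p)$ as in the preceding proof. Consider the Hermite interpolant of $s_p$, of degree less than $N_k$, at the zeros of $\prod_i(t-\delta t_i)^{m_i}$. Its coefficients are analytic in $(p,\delta)$ and equal the Taylor coefficients of $s_p$ at $\delta=0$. The implicit function theorem gives $p=p(\delta)\to0$ for which the interpolant vanishes.

For small $\delta>0$, the pencil $B_p(\delta t)$ has a simple smallest eigenvalue on $\tan\Omega$. The function $s_p(\delta t)$ is not identically zero and has order at least $m_i$ at $t_i$. Lemma 2.6 yields $m_i\le m(\theta_i;V)<\infty$, and Theorem 2.2 forces equality. Adding a large multiple of the identity to $S$ makes $\varphi$ positive on $\Omega$ without changing any eigenvector. ∎

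## 3. Crawford number computation

We first translate the contact bound into restrictions on the derivatives of the eigenvector.

### 3.1. The order sequence of the eigenvector

The *order sequence* $0=\nu_0,\nu_1,\nu_2,\dots$ of an analytic vector-valued function $f$ with $f(0)\ne0$ is defined as follows. The number $\nu_j$ is the smallest $i$ such that $f(0),f'(0),\dots,f^{(i)}(0)$ span a space of dimension $j+1$, and $\nu_j=\infty$ if there is no such $i$. This sequence is unchanged by multiplication with a nonvanishing analytic scalar function and by analytic changes of variable that fix zero.

**Lemma 3.1.** *Let $\theta=0$ be regular, and let $(\nu_j)$ be the order sequence of $v$.*

(a) *Every finite $\nu_j$ satisfies $\nu_j\le j(j+1)/2$.*

(b) *If $\nu_3<\infty$, then $\nu_1=1$ and $(\nu_2,\nu_3)$ is one of $(2,3)$, $(2,4)$, $(2,5)$, $(2,6)$, $(3,4)$, $(3,5)$.*

*Proof.* (a) The derivatives of order less than $\nu_j$ span a $j$-dimensional subspace whose order of contact is $\nu_j$. Apply Theorem 2.2.

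(b) By (a), only $(3,6)$ has to be excluded. In that case there is a three-dimensional subspace with $m(0;V)=6$. Let $\lambda(t)$ be the smallest eigenvalue of $B(t)=V^H(S+tK)V$, with analytic unit eigenvector $y(t)$. By Lemma 2.1, $Vy$ agrees with a nonvanishing multiple of $v$ up to $O(t^6)$. The span $\mathcal Y$ of the three components of $y$ therefore contains functions of orders $0$, $1$, and $3$.

The space $\mathcal Z=\mathcal Y+t\mathcal Y$ has dimension at most six and contains functions of orders $0,\dots,4$. It contains $\lambda\mathcal Y$ because $\lambda y=By$. Since $y'(0)$ is not parallel to $y(0)$,

$$
\lambda''(0)=-2y'(0)^H\big(B(0)-\lambda(0)I\big)y'(0)<0.\tag{6}
$$

Multiplying a function of order $3$ in $\mathcal Y$ by $\lambda(t)-\lambda(0)-\lambda'(0)t$ thus gives an element of $\mathcal Z$ of order $5$. Finally, the components of $(I-VV^H)(S+tK)Vy$ lie in $\mathcal Z$, and one of them has order $6$ by Lemma 2.1. This gives seven linearly independent elements, a contradiction. ∎

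### 3.2. The 3-vector subspace method

Assume $\gamma(A)>0$. By [9, Lemma 3.1], the set $\{\varphi>0\}$ is, modulo $2\pi$, an open interval of length at most $\pi$, and $\varphi$ is strongly concave on its closed subintervals. In particular, the maximizer $\theta_*$ is unique modulo $2\pi$, and every critical point with positive value is a maximizer. The same statements hold for $\varphi(\,\cdot\,;V)$.

We consider Algorithm 2 of [9] in exact arithmetic, without a stopping tolerance, and with an arbitrary initial bracket.

> **Algorithm 1** (3-vector subspace method).
>
> **Input:** $\ell_0<\theta_0<u_0\le\ell_0+2\pi$ with $\theta_*\in[\ell_0,u_0]$.
>
> For $k=0,1,2,\dots$:
> 1. Set $V_k=\operatorname{orth}([v(\ell_k),v(\theta_k),v(u_k)])$.
> 2. Let $\theta_{k+1}$ maximize $\varphi(\,\cdot\,;V_k)$ on $[\ell_k,u_k]$.
> 3. Set $(\ell_{k+1},u_{k+1})=(\ell_k,\theta_k)$ if $\theta_{k+1}\le\theta_k$, and $(\ell_{k+1},u_{k+1})=(\theta_k,u_k)$ otherwise.

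At a node that is not regular, any eigenvector for the smallest eigenvalue may be chosen and is then kept. We call a run *infinite* if no node ever equals $\theta_*$.

In an infinite run, the interval around $\theta_*$ on which $\varphi(\,\cdot\,;V_k)\ge\gamma(A)$ contains no node of $V_k$. Hence $\theta_{k+1}$ is a global maximizer of the reduced function and lies strictly between the same two nodes as $\theta_*$. This is the bracketing property [9, Lemma 3.3]. Moreover, $\theta_k\to\theta_*$ by [9, Theorem 3.5], whose proof does not depend on the initial bracket.

**Theorem 3.2** (orders of the 3-vector method). *Let $\gamma(A)>0$, let $\theta_*$ be regular, and let $(\nu_j)$ be the order sequence of $v$ at $\theta_*$. For every infinite run of Algorithm 1, the errors $e_k=|\theta_k-\theta_*|$ satisfy exactly one of the following alternatives.*

(a) *The sign of $\theta_k-\theta_*$ eventually alternates. Then $\nu_3<\infty$ and*

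$$
e_{k+1}\asymp e_k\,e_{k-1}^{2(\nu_2-1)}\,e_{k-2}^{2(\nu_3-\nu_2)}.\tag{7}
$$

*The convergence order is exactly the positive root $\sigma$ of*

$$
\sigma^3=\sigma^2+2(\nu_2-1)\sigma+2(\nu_3-\nu_2),
$$

*in the sense that $-\sigma^{-k}\ln e_k$ has a finite positive limit. The possible values, rounded, are:*

| $(\nu_2,\nu_3)$ | $(2,3)$ | $(2,4)$ | $(2,5)$ | $(3,4)$ | $(2,6)$ | $(3,5)$ |
|---|---|---|---|---|---|---|
| $\sigma$ | 2.2695 | 2.4675 | 2.6289 | 2.7321 | 2.7673 | 2.8751 |

(b) *The sign of $\theta_k-\theta_*$ is eventually constant. Then one end $\eta$ of the bracket eventually stays fixed, $v(\eta)\in\operatorname{span}\{v(\theta_*),v'(\theta_*)\}$, and*

$$
e_{k+1}=O(e_k^4e_{k-1}^2).\tag{8}
$$

*The R-order is at least $2+\sqrt6\approx4.4495$.*

### 3.3. Proof of Theorem 3.2

After rotating $A$, we may assume $\theta_*=0$. Write $v(\theta)=v_0+\theta v_1+\cdots$, normalized by $\|v_0\|_2=1$ and $v_0^Hv(\theta)=1$. Put $T=S-\gamma(A)I$. Differentiating the eigenvalue equation and using $\varphi'(0)=0$ gives $Kv_0=-Tv_1$. We use the inner product

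$$
\langle x,y\rangle=x^H(T+v_0v_0^H)y
$$

and its norm $\|\cdot\|$. For a subspace $\mathcal V$, let $Q$ be the orthogonal projector onto its orthogonal complement in this inner product. Set $q_0=Qv_0$ and $q_1=Qv_1$.

**Lemma 3.3** (one step). *If $\|q_0\|$ is sufficiently small, then $\varphi(\,\cdot\,;V)$ has a global maximizer $\theta_+=c_V\varphi'(0;V)$ with $c_V\asymp1$, and*

$$
\varphi'(0;V)=2\operatorname{Re}\langle q_0,q_1\rangle+O(\|q_0\|^2).
$$

*All constants are independent of $V$.*

*Proof.* By interlacing and (1), the smallest reduced eigenvalue is uniformly separated from the others on a fixed interval around zero. The formula for the second derivative of a simple eigenvalue (see [9, eq. (37)]), together with $H''=-H$, gives

$$
-C\le\varphi''(\theta;V)\le-\varphi(\theta;V)\le-\gamma(A)/2
$$

on a possibly smaller fixed interval. If $\varphi'(0;V)$ is small, this interval contains a critical point $c_V\varphi'(0;V)$. Its value is positive, so it is a global maximizer.

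To compute the derivative, write the Ritz vector at zero as $w=v_0+d$ with $v_0^Hd=0$, and let $E=\varphi(0;V)-\gamma(A)$. The inequalities (1) give $d=O(\|q_0\|)$ and $E=O(\|q_0\|^2)$. The Galerkin condition reads

$$
\langle x,d\rangle=E\,x^Hw\qquad\text{for all }x\in\mathcal V.\tag{9}
$$

Hence $(I-Q)d=O(E)$. Since $Qw=0$, we obtain $d=-q_0+O(\|q_0\|^2)$. The claim follows by substituting this into

$$
\|w\|_2^2\,\varphi'(0;V)=w^HKw=-2\operatorname{Re}\langle d,v_1\rangle+d^HKd.\tag{10}
$$

∎

We call nonzero real numbers $\tau_1,\dots,\tau_m$ *$\delta$-separated* if $|\tau_m|\le\delta$ and $|\tau_i|\le\delta|\tau_{i+1}|$ for $i<m$.

**Lemma 3.4** (separated nodes). *Let $f$ be an analytic function with values in $\mathbb C^n$, $f(0)\neq0$, and order sequence $(\kappa_j)$. For $\delta$-separated nodes, let $Q$ be the projector belonging to $\operatorname{span}\{f(\tau_1),\dots,f(\tau_m)\}$. The following statements hold uniformly as $\delta\to0$.*

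(a) *If $\kappa_m=\infty$, then $Qf(0)=0$ for sufficiently small $\delta$.*

(b) *If $\kappa_m<\infty$, then $\|Qf(0)\|\asymp\prod_{i=1}^m|\tau_i|^{\kappa_i-\kappa_{i-1}}$.*

(c) *If $\kappa_m<\infty$, $m\ge2$, and $\kappa_1=1$, then $\tau_1Qf'(0)=-Qf(0)+o(\|Qf(0)\|)$.*

*Proof.* Let $g_j$ be the Taylor coefficient of $f$ of order $\kappa_j$. These finitely many vectors are linearly independent, and $f=\sum_jf_jg_j$ with $f_j(\theta)=\theta^{\kappa_j}(1+O(\theta))$. For $j_1<\dots<j_m$, separation makes the diagonal term dominant in the determinant

$$
\Delta(j_1,\dots,j_m):=\det\big[f_{j_l}(\tau_i)\big]_{i,l=1}^m=(1+o(1))\prod_{i=1}^m\tau_i^{\kappa_{j_i}}.\tag{11}
$$

If there are only $m'\le m$ vectors $g_j$, the same formula for $m'$ nodes shows that the samples span all of them. This proves (a).

Otherwise, $\Delta_0=\Delta(0,\dots,m-1)$ dominates all other minors. The span of the samples thus converges to $\operatorname{span}\{g_0,\dots,g_{m-1}\}$, and $\|Qg_m\|\asymp1$. We solve the equations $\sum_jf_j(\tau_i)Qg_j=0$ for $Qg_0,\dots,Qg_{m-1}$ by Cramer's rule. By (11), the term $j=m$ dominates in

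$$
Qg_0=(-1)^m\sum_{j\ge m}\frac{\Delta(1,\dots,m-1,j)}{\Delta_0}Qg_j
=(-1)^m\prod_{i=1}^m\tau_i^{\kappa_i-\kappa_{i-1}}\,\big(Qg_m+o(1)\big).
$$

For $m\ge2$, the minors $\Delta(0,2,\dots,m-1,j)$ give in the same way

$$
Qg_1=(-1)^{m-1}\prod_{i=2}^m\tau_i^{\kappa_i-\kappa_{i-1}}\,\big(Qg_m+o(1)\big).
$$

These two formulas prove (b) and (c). ∎

We apply Lemma 3.4 in two ways. If $\mathcal V$ is spanned by the $v(\tau_i)$, we take $f=v$. If one fixed vector is added to these, we take for $f$ the orthogonal projection of $v$ onto the complement of that vector. In both cases the vectors $Qf(0)$ and $Qf'(0)$ are $q_0$ and $q_1$. Whenever part (c) applies, Lemma 3.3 therefore yields

$$
\theta_+\tau_1<0,\qquad|\theta_+|\asymp\|q_0\|^2/|\tau_1|.\tag{12}
$$

*Proof of Theorem 3.2.* For $k\ge1$, the nodes of $V_k$ are $\theta_k$, $\theta_{k-1}$, and a third node $\eta_k$ whose sign is opposite to that of $\theta_{k-1}$. The update gives $\eta_{k+1}=\theta_{k-1}$ if $\theta_k\theta_{k-1}<0$, and $\eta_{k+1}=\eta_k$ otherwise.

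The subspace contains $v(\theta_k)$ and the divided difference of $v$ at $\theta_k,\theta_{k-1}$. Hence $q_0=O(e_k)$ and $q_1\to0$, and Lemma 3.3 gives

$$
e_{k+1}=o(e_k).\tag{13}
$$

Also, $q_0\ne0$ at every step, since otherwise $\theta_{k+1}=0$.

Suppose first that the sign changes infinitely often. Then, for large $k$, we have $\eta_k=\theta_{j(k)}$ with $j(k)\le k-2$ and $j(k)\to\infty$. By (13), the nodes $\theta_k,\theta_{k-1},\eta_k$ are $\delta_k$-separated with $\delta_k\to0$. Lemma 3.4(a) forces $\nu_3<\infty$, and so $\nu_1=1$. By (12), the sign changes at every sufficiently late step. Consequently $\eta_k=\theta_{k-2}$, and (7) follows from (12) and Lemma 3.4(b). Lemma 3.1(b) gives the table.

Suppose instead that the sign is eventually constant, so that $\eta_k=\eta$ for large $k$. Since $q_0\neq0$, the vector $v(\eta)$ is not parallel to $v_0$. Apply Lemma 3.4 to the projection of $v$ onto the complement of $v(\eta)$, with nodes $\theta_k,\theta_{k-1}$. Part (a) shows that $\kappa_2<\infty$. If $\kappa_1=1$, then (12) would force a sign change. Thus $\kappa_1\ge2$, which means that

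$$
v_1=cv_0+c'v(\eta)
$$

for some constants $c,c'$. If $v_1$ were zero, Lemma 3.1(a) would make $v$ constant, and $q_0$ would vanish. So $v_1$ is nonzero and orthogonal to $v_0$, which implies $c'\ne0$ and $v(\eta)\in\operatorname{span}\{v_0,v_1\}$. Moreover $q_1=cq_0$, so Lemma 3.3 gives $e_{k+1}=O(\|q_0\|^2)$. Lemma 3.4(b) gives $\|q_0\|=O(e_k^2e_{k-1})$, and (8) follows.

It remains to solve the recurrences. Put $x_k=-\ln e_k\to\infty$. In either case, subtracting a suitable constant from $x_k$ gives an eventually positive sequence that satisfies the associated homogeneous linear recurrence with "$\ge$". By induction, $x_k\ge c\sigma^k$ for large $k$, where $c>0$ and $\sigma$ is the positive characteristic root. For (8), this root is $2+\sqrt6$.

In case (a), the vectors $\mathbf x_k=(x_k,x_{k-1},x_{k-2})^T$ satisfy $\mathbf x_{k+1}=C\mathbf x_k+O(1)$, where $C$ is a primitive nonnegative companion matrix with Perron root $\sigma>1$. Since $(C/\sigma)^k$ converges and $\sum_k\sigma^{-k}<\infty$, the sequence $\sigma^{-k}\mathbf x_k$ converges. Its limit is positive by the preceding bound. ∎

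## 4. Examples

The following exact constructions show that every case in Theorem 3.2 occurs for $n=4$.

*Example 1* (all six orders). Take a pair of size three for which $y$ has order sequence $(0,1,\nu_2)$ and $s$ has finite order $\nu_3>\nu_2$. By Lemmas 2.1 and 2.6, bordering gives a $4\times4$ matrix whose eigenvector has order sequence $(0,1,\nu_2,\nu_3)$.

First consider

$$
B(t)=\begin{bmatrix}0&-t&0\\-t&1&-t\\0&-t&1\end{bmatrix},
$$

with the eigenvector scaled so that $y_1=1$. The eigenvalue equations give

$$
\lambda=-ty_2,\qquad(1-\lambda)y_3=ty_2,\qquad y_2=t(1-y_3^2).
$$

Thus $y_2$, $y_3$, and $\lambda$ have orders $1$, $2$, and $2$. The functions

$$
ty_3,\qquad y_3-ty_2=\lambda y_3,\qquad y_2-ty_1=-ty_3^2
$$

are of the form $a(t)^Ty(t)$ and realize $(2,3)$, $(2,4)$, and $(2,5)$.

Next, Theorem 2.4 with $k=2$ and a single contact of order three at zero gives a $3\times3$ pencil whose eigenvector has a last component $y_3$ of order three. Its order sequence is $(0,1,3)$ by Lemma 3.1(a). The functions $ty_3$ and $(\lambda(t)-\lambda(0)-\lambda'(0)t)y_3$ are again of the form $a(t)^Ty(t)$, by the eigenvalue equation. In view of (6), they realize $(3,4)$ and $(3,5)$.

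Finally, Theorem 2.4 with $k=3$ and a single contact of order six gives a $4\times4$ matrix whose order sequence contains $6$. By Lemma 3.1, it realizes $(2,6)$.

In each case, add multiples of the identity to $S$ and $K$ so that $\varphi(0)>0$ and $\varphi'(0)=0$. Then $\theta_*=0$ and $\gamma(A)>0$. Start from $(\ell_0,\theta_0,u_0)=(-\delta^2,\delta^3,\delta)$ with $\delta>0$ small. By (12) and Lemma 3.4(b), each new iterate is nonzero, has the opposite sign to its predecessor, and is at most $\delta$ times as large in modulus. By induction, the nodes stay $\delta$-separated and the run is infinite and alternating.

*Example 2* (failure of alternation). Let

$$
S=\begin{bmatrix}1&0&0&0\\0&2&1&0\\0&1&3&0\\0&0&0&3\end{bmatrix},\qquad
K=\begin{bmatrix}0&-1&-1&0\\-1&0&1&0\\-1&1&1&1\\0&0&1&1\end{bmatrix}.
$$

Then $\gamma(A)=1$, the angle $\theta_*=0$ is regular, $v_0=(1,0,0,0)^T$, and $v_1=(0,1,0,0)^T$. The next Taylor coefficient of $v$ is $(0,1,-1,0)^T$, and the one after it has last entry $1/2$.

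The matrix $K+I$ is positive semidefinite with kernel spanned by $v_0+v_1$. Hence $v(\pi/2)$ is a multiple of $v_0+v_1$. The projection of $v$ onto the complement of this vector has order sequence $(0,2,3)$.

Suppose that $\mathcal V$ contains $v_0+v_1$ and that $q_0$ is small. Inserting $x=v_0+v_1$ into (9), and using $E=d^HTd/\|w\|_2^2$, gives $\langle v_1,d\rangle=d^HTd+O(\|d\|^3)$. By (10),

$$
\varphi'(0;V)=d^H(K-2T)d+O(\|d\|^3).
$$

On $v_0^\perp$, the form $K-2T$ is represented by the negative definite matrix

$$
\begin{bmatrix}-2&-1&0\\-1&-3&1\\0&1&-3\end{bmatrix}.
$$

It follows that $-\theta_+\asymp\|q_0\|^2$.

Now start from $(\ell_0,\theta_0,u_0)=(-3\pi/2,-\delta,\pi/2)$ with $\delta>0$ small. Up to a rotation of $A$, this is the initialization used in [9]. Lemma 3.4(b) gives $-\theta_1\asymp\delta^4$ and then, inductively,

$$
u_k=\pi/2,\qquad-\theta_{k+1}\asymp\theta_k^4\theta_{k-1}^2\qquad(k\ge1).
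$$

The iterates increase to zero without reaching it, with order exactly $2+\sqrt6$. In particular, the bound in Theorem 3.2(b) is sharp.

## 5. Conclusions

At simple smallest eigenvalues, the isolated contacts of a $k$-dimensional compression with the boundary of the numerical range have total order at most $k(k+1)/2$. Every pattern with this total occurs within any interval of directions shorter than $\pi$. For a positive Crawford number and a simple optimal eigenvalue, these results leave exactly six orders for alternating runs of the 3-vector method. One-sided runs exist, but they converge faster than all alternating ones.

Two questions remain open here. We have not determined which contact patterns can be prescribed around the whole circle. We have also classified order sequences only up to $\nu_3$. The exclusion of $(0,1,3,6)$ shows that the inequalities $\nu_j\le j(j+1)/2$ do not characterize them, and a full description would be relevant to methods that keep more than three eigenvectors.
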